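\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}{\vec{\beta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Strong Clustering for Preconditioned\\
Finite Element Approximations of\\ Convection-Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo, Serra Capizzano and Tablino Possio studied linear finite element
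matrices of a planar convection-diffusion Dirichlet problem, preconditioned
by a diagonally scaled Laplacian. For smooth coefficients and two families of
uniform meshes, they showed that the eigenvalues cluster strongly at $1$ and
stay in a fixed rectangle of the open right half-plane. We give a short,
self-contained proof, based on an elementwise product rule and Bessel's
inequality. It applies to all triangulations with angles bounded from below
and to Lipschitz coefficients, with positive diffusion and a convective field
of nonnegative divergence. It also gives a mesh-independent bound on
$\sum_j|\lambda_j-1|^p$ for every $p>2$. With exact integration the mesh size
is unrestricted. With quadrature we assume that it is below an explicit
threshold, and we show that the localization can fail without such a
condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note deals with the spectrum of preconditioned linear Finite Element
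(FE) matrices for the problem
\begin{equation}\label{eq:model}
\begin{cases}
\dv(-a\nabla u+\bb u)=f & \text{in }\Omega,\\
u=0 & \text{on }\partial\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\mathbb{R}^2$ is a bounded polygonal domain. The
preconditioner $P_n$ is the stiffness matrix of the Laplacian, scaled on both
sides so that it has the same diagonal as the diffusion part of the FE matrix
$A_n$.

Russo, Serra Capizzano and Tablino Possio \cite{RST} considered uniform
meshes of equilateral triangles on a hexagon and of right triangles on a
square. Their main result \cite[Theorem 3.7]{RST} assumes that
$a\in C^2(\overline\Omega)$ is positive and that $\bb\in C^1(\overline\Omega)$
has nonnegative divergence. It states that $\{P_n^{-1}A_n\}$ is properly
clustered at $1$, with all eigenvalues in a fixed compact rectangle of the
open right half-plane. The proof has four stages. The matrices are embedded in
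Toeplitz matrices; their entries are expanded to second order by using the
symmetries of the mesh; the Hermitian and skew-Hermitian parts are analyzed
separately, following \cite{ST,RT}; and the two analyses are joined by a
clustering theorem for non-Hermitian matrices from \cite{BGS}.

We replace these stages by one inequality. If $v$ is the FE function obtained
from a vector $\x$ after the diagonal scaling, then
$\x^HP_n\x=\|\nabla v\|_{L^2}^2$ and
\begin{equation}\label{eq:idea}
|\x^H(A_n-P_n)\x|\le C\,\|v\|_{L^2}\,\|\nabla v\|_{L^2}.
\end{equation}
An entrywise comparison of the two matrices has to be accurate to order $h^2$,
because $\|P_n^{-1}\|_2$ is of order $h^{-2}$ on a uniform mesh. We compare
gradients before squaring them, and then first order is enough. The cluster
follows by evaluating \eqref{eq:idea} on a Schur basis, for which
non-normality plays no role.

The outcome is Theorem~\ref{thm:main}. It needs only Lipschitz coefficients,
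with $a>0$ and $\dv\bb\ge0$, and a lower bound on the angles of the mesh. When
a quadrature formula is used, it also needs the mesh size to be below the
threshold \eqref{eq:fine}. No threshold appears in \cite[Theorem 3.7]{RST}.
Remark~\ref{rem:coarse} treats the finitely many coarser meshes of that
setting and shows that the localization can be false on them, unless the
positive definiteness assumed in \cite[Theorem 3.5]{RST} is retained.

The ideas behind the proof have a history. The substitution $v=\sqrt a\,u$,
which turns the diffusion operator into a Laplacian plus a lower order term,
was used for preconditioning by Concus and Golub \cite{CG}.
Lemma~\ref{lem:product} is a discrete form of it, related to the
superapproximation estimates of Nitsche and Schatz \cite{NS}. Mesh-independent
spectral bounds from the compactness of lower order terms are the subject of
Kar\'atson \cite{K} and of Axelsson and Kar\'atson \cite{AK}; see \cite{FKLR}
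for bounds in terms of Laplace eigenvalues. Lemma~\ref{lem:sum} follows that
line of thought, with a classical argument on Schur bases. Those works
precondition by the Galerkin matrix of a fixed operator. The matrix $P_n$ is
not given in that way, and Lemma~\ref{lem:product} supplies the missing link.
The cluster analysis of the diagonal scaling goes back to \cite{S}, and the
scaling has recently been used in FFT-based solvers \cite{LPB}, where a
one-dimensional proof for smooth data is given.

Section~\ref{sec:fem} fixes the discretization and the hypotheses.
Section~\ref{sec:spectral} contains the proof, first for diffusion and then
for convection-diffusion. Section~\ref{sec:krylov} draws the consequences for
Krylov methods, and Section~\ref{sec:perspectives} lists what is left open.

\section{Finite Element approximation and preconditioner}\label{sec:fem}

We assume that
\begin{equation}\label{eq:coeff}
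a,\ \bb\ \text{are Lipschitz on }\overline\Omega,\qquad
a\ge a_0>0,\qquad \dv\bb\ge0\ \text{a.e.},
\end{equation}
and we call the Lipschitz constants $L_a$ and $L_\beta$. The norms of
$L^2(\Omega)$ and $L^2(K)$ are written $\|\cdot\|$ and $\|\cdot\|_K$. The
Poincar\'e inequality on $H^1_0(\Omega)$ reads $\|w\|\le C_\Omega\|\nabla w\|$.

Let $\mathcal T_h=\{K\}$ be a conforming triangulation of $\overline\Omega$,
with $h_K=\operatorname{diam}K$ and $h=\max_Kh_K$, such that
\begin{equation}\label{eq:angle}
\text{every angle of every }K\in\mathcal T_h\text{ is at least }\theta>0 .
\end{equation}
Its internal nodes are $z_1,\dots,z_n$, with $n\ge1$, and the corresponding
piecewise linear hat functions are $\varphi_1,\dots,\varphi_n$.

The integral of a continuous function $g$ over $K$ is evaluated by a
functional $Q_K$. This is either the exact integral, in which case we put
$W=0$, or a formula
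\[
Q_K(g)=|K|\sum_q\omega_q\,g(\xi_{K,q}),\qquad
\xi_{K,q}\in K,\quad \omega_q\in\mathbb R,\quad
\sum_q\omega_q=1,\quad \sum_q|\omega_q|\le W .
\]
Any formula with error $O(h^2)$, as in \cite{RST}, is exact on constants and
hence admissible. Since
$Q_K(g)-\int_Kg=\sum_q\omega_q\int_K\bigl(g(\xi_{K,q})-g\bigr)$, we have in
both cases
\begin{equation}\label{eq:quad}
\Bigl|Q_K(g)-\int_Kg\Bigr|\le W|K|\osc_Kg,\qquad
\osc_Kg=\max_{y,z\in K}|g(y)-g(z)| .
\end{equation}
We assume that
\begin{equation}\label{eq:fine}
Wh\,(L_a+C_\beta)\le a_0/2,\qquad
C_\beta=\|\bb\|_\infty+4C_\Omega L_\beta ,
\end{equation}
which is no restriction for exact integration.

The FE matrix of \eqref{eq:model} is $A_n=\Theta_n(a)+\Psi_n$, where
\[
(\Theta_n(a))_{ij}=\sum_KQ_K(a\,\nabla\varphi_j\cdot\nabla\varphi_i),\qquad
(\Psi_n)_{ij}=-\sum_KQ_K\bigl((\bb\cdot\nabla\varphi_i)\,\varphi_j\bigr).
\]
We write $\re A_n=(A_n+A_n^H)/2$ and $\im A_n=(A_n-A_n^H)/(2\mathrm i)$. The
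preconditioner is
\begin{equation}\label{eq:P}
P_n=D_n^{1/2}\,\Theta_n(1)\,D_n^{1/2},\qquad
D_n=\diag(d_1,\dots,d_n),\quad
d_i=\frac{(\Theta_n(a))_{ii}}{(\Theta_n(1))_{ii}} .
\end{equation}

The notation $X\lesssim Y$ means $X\le CY$, with $C$ depending only on
$\Omega,a,\bb,\theta$ and $W$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.
Two standard facts about triangles will be used. First,
\begin{equation}\label{eq:mesh}
|\nabla\varphi_i|\lesssim h_K^{-1}\ \text{ on }K,\qquad
h_{K'}\lesssim h_K\ \text{ if $K$ and $K'$ share an internal node}.
\end{equation}
Indeed, the edges of $K$ are at least $h_K\sin\theta$ and its altitudes at
least $h_K\sin^2\theta$. Moreover, at most $2\pi/\theta$ triangles surround a
node, and consecutive ones share an edge. Second, a complex affine function
$w$ with vertex values $w_1,w_2,w_3$ satisfies
$\|w\|_K^2=\frac{|K|}{12}\bigl(\sum|w_i|^2+|\sum w_i|^2\bigr)$ and
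$\max_K|w|=\max_i|w_i|$. Hence
\begin{equation}\label{eq:local}
\|w\|_K\le|K|^{1/2}\max_K|w|\le4\|w\|_K .
\end{equation}

\section{Spectral analysis and clustering}\label{sec:spectral}

Eigenvalues are counted with algebraic multiplicity.

\begin{definition}[\cite{T}]
A matrix sequence is \emph{properly} (or \emph{strongly}) \emph{clustered} at
$s\in\mathbb C$ if, for each $\varepsilon>0$, the number of eigenvalues with
$|\lambda-s|\ge\varepsilon$ is bounded along the sequence.
\end{definition}

A uniform bound $\sum_j|\lambda_j-s|^p\le C_p$ implies a proper cluster, with
at most $C_p\,\varepsilon^{-p}$ outliers.

\subsection{Diffusion equations}

Let $\hat a$ be the piecewise constant function equal to $a_K=Q_K(a)/|K|$ on
$K$. By \eqref{eq:quad} and \eqref{eq:fine},
\begin{equation}\label{eq:aK}
|a_K-a(z)|\le(1+W)L_ah_K\quad(z\in K),\qquad
a_K\ge a_0-WhL_a\ge a_0/2 .
\end{equation}
In particular $a_K\asymp1$. The gradients of the hat functions are constant on
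each triangle, so
\begin{equation}\label{eq:mean}
d_i=\sum_{K\ni z_i}a_K\|\nabla\varphi_i\|_K^2\Big/
\sum_{K\ni z_i}\|\nabla\varphi_i\|_K^2
\end{equation}
is a weighted mean of the values $a_K$ around $z_i$. Thus $d_i\asymp1$ and
$P_n$ is positive definite.

With $\x\in\mathbb C^n$ we associate the two functions
\[
u=\sum_ix_i\varphi_i,\qquad v=\sum_i\sqrt{d_i}\,x_i\varphi_i
\]
in $H_0^1(\Omega)$. They satisfy
\begin{equation}\label{eq:forms}
\x^H\Theta_n(a)\x=\|\sqrt{\hat a}\,\nabla u\|^2,\qquad
\x^HP_n\x=\|\nabla v\|^2 .
\end{equation}

\begin{lemma}\label{lem:product}
Under \eqref{eq:coeff}, \eqref{eq:angle} and \eqref{eq:fine}, for every
$\x\in\mathbb C^n$,
\[
\|u\|\asymp\|v\|,\qquad \|\nabla u\|\asymp\|\nabla v\|,\qquad
|\x^H(\Theta_n(a)-P_n)\x|\lesssim\|v\|\,\|\nabla v\| .
\]
\end{lemma}

\begin{proof}
The nodal values of $u$ and $v$ differ by the factors $\sqrt{d_i}\asymp1$, so
$\|u\|\asymp\|v\|$ by \eqref{eq:local}.

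Let $z_i\in K$. By \eqref{eq:aK} and \eqref{eq:mesh}, every value $a_{K'}$ with
$K'\ni z_i$ lies within $O(h_K)$ of $a(z_i)$, and so does their mean $d_i$.
Hence $|\sqrt{d_i}-\sqrt{a_K}|\lesssim h_K$. This cancels the factor $h_K^{-1}$
in \eqref{eq:mesh}, and on $K$ we obtain
\[
|\nabla v-\sqrt{a_K}\,\nabla u|
=\Bigl|\sum_{z_i\in K}(\sqrt{d_i}-\sqrt{a_K})\,x_i\nabla\varphi_i\Bigr|
\lesssim\max_K|u| .
\]
Square, integrate, apply \eqref{eq:local} and sum over $K$. The result is the
discrete product rule
\begin{equation}\label{eq:product}
\|\nabla v-\sqrt{\hat a}\,\nabla u\|\lesssim\|u\|\asymp\|v\| .
\end{equation}
With the Poincar\'e inequality it gives
\[
\|\nabla v\|\lesssim\|\nabla u\|+\|u\|\lesssim\|\nabla u\|,\qquad
\|\nabla u\|\lesssim\|\nabla v\|+\|v\|\lesssim\|\nabla v\| .
\]
Finally, factoring the difference of the two squares in \eqref{eq:forms},
\[
|\x^H(\Theta_n(a)-P_n)\x|
\le\|\nabla v-\sqrt{\hat a}\,\nabla u\|\,
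\bigl(\|\sqrt{\hat a}\,\nabla u\|+\|\nabla v\|\bigr)
\lesssim\|v\|\,\|\nabla v\| .\qedhere
\]
\end{proof}

The next lemma turns an estimate of this type into a cluster. The matrix in it
need not be Hermitian or diagonalizable.

\begin{lemma}\label{lem:sum}
Suppose that $B\in\mathbb C^{n\times n}$ satisfies
$|\x^HB\x|\le\gamma\|v\|\,\|\nabla v\|$ for all $\x\in\mathbb C^n$. Then, for
every $p>2$, the eigenvalues $\lambda_j$ of $P_n^{-1}B$ satisfy
\[
\sum_{j=1}^n|\lambda_j|^p\le\gamma^p\,C(p,\Omega).
\]
\end{lemma}

\begin{proof}
Choose a unitary $U$ such that $U^HP_n^{-1/2}BP_n^{-1/2}U$ is triangular. The
columns $\x_j$ of $P_n^{-1/2}U$ satisfy $\x_j^HB\x_j=\lambda_j$ and
$\x_j^HP_n\x_l=\delta_{jl}$. The associated functions $v_j$ are therefore
orthonormal for the product $\int\nabla v\cdot\nabla\overline w$, and the
hypothesis gives $|\lambda_j|\le\gamma\|v_j\|$.

Extend the $v_j$ by zero to a square $S\supset\Omega$ of side $\ell$. The
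double sine functions $s_k$ of $S$, $k\in\{1,2,\dots\}^2$, suitably normalized,
form an orthonormal basis of $H_0^1(S)$ for the same product. They are also
orthogonal in $L^2(S)$, with squared norms $\mu_k^{-1}$, where
$\mu_k=\pi^2|k|^2/\ell^2$. Write $v_j=\sum_kc_{jk}s_k$. Parseval's identity for
$v_j$ and Bessel's inequality for $s_k$ give
\[
\sum_k|c_{jk}|^2=1,\qquad \sum_j|c_{jk}|^2\le1 .
\]
By Jensen's inequality,
\[
\sum_j\|v_j\|^p=\sum_j\Bigl(\sum_k|c_{jk}|^2\mu_k^{-1}\Bigr)^{p/2}
\le\sum_j\sum_k|c_{jk}|^2\mu_k^{-p/2}\le\sum_k\mu_k^{-p/2},
\]
and the last series converges for $p>2$.
\end{proof}

\begin{theorem}\label{thm:diffusion}
Let $\bb=0$ and assume \eqref{eq:coeff}, \eqref{eq:angle} and \eqref{eq:fine}.
Then the eigenvalues of $P_n^{-1}\Theta_n(a)$ lie in a mesh-independent compact
interval of $(0,\infty)$, and $\{P_n^{-1}\Theta_n(a)\}$ is properly clustered
at $1$.
\end{theorem}

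\begin{proof}
By \eqref{eq:forms} and Lemma~\ref{lem:product},
$\x^H\Theta_n(a)\x\asymp\x^HP_n\x$, and Lemma~\ref{lem:sum} applies to
$B=\Theta_n(a)-P_n$.
\end{proof}

\subsection{Convection-diffusion equations}

The convective term obeys the same kind of bound, and it does not destroy
coercivity.

\begin{lemma}\label{lem:convection}
Under \eqref{eq:coeff} and \eqref{eq:fine}, for every $\x\in\mathbb C^n$,
\[
|\x^H\Psi_n\x|\lesssim\|u\|\,\|\nabla u\|,\qquad
\re(\x^HA_n\x)\ge\frac{a_0}{2}\,\|\nabla u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\x^H\Psi_n\x=-\sum_KQ_K(g)$ with $g=(\bb\cdot\nabla\overline u)\,u$.
By \eqref{eq:quad} and \eqref{eq:local},
\[
|Q_K(g)|\le(1+2W)|K|\max_K|g|\lesssim\|u\|_K\|\nabla u\|_K ,
\]
and the first claim follows by the Cauchy--Schwarz inequality. For the second,
Green's formula gives
\[
-\re\int_\Omega g=-\frac12\int_\Omega\bb\cdot\nabla|u|^2
=\frac12\int_\Omega(\dv\bb)\,|u|^2\ge0 .
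\]
With exact integration this finishes the proof. In general, on $K$,
\[
\osc_Kg\le h\,|\nabla u|\,
\bigl(\|\bb\|_\infty|\nabla u|+L_\beta\max_K|u|\bigr).
\]
By \eqref{eq:quad}, \eqref{eq:local} and the Poincar\'e inequality, the total
quadrature error is then at most $WhC_\beta\|\nabla u\|^2$. Using
\eqref{eq:aK}, \eqref{eq:forms} and \eqref{eq:fine}, we conclude that
\[
\re(\x^HA_n\x)\ge(a_0-WhL_a-WhC_\beta)\|\nabla u\|^2
\ge\frac{a_0}2\|\nabla u\|^2 .\qedhere
\]
\end{proof}

We can now prove the main result. Its statements on $\re A_n$, $\im A_n$ and
$A_n$ correspond to Theorems 3.5, 3.6 and 3.7 of \cite{RST}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:coeff} and \eqref{eq:angle} and, if a quadrature formula is
used, \eqref{eq:fine}. There are constants $0<c_1\le c_2$ and $C_p$ $(p>2)$,
independent of the mesh, with the following properties.
\begin{enumerate}
\item[\rm(i)] All the quotients $\x^HA_n\x/\x^HP_n\x$, $\x\ne0$, and hence all
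the eigenvalues of $P_n^{-1}A_n$, lie in the rectangle
\[
\{z\in\mathbb C:\ c_1\le\re z\le c_2,\ |\im z|\le c_2\}.
\]
The eigenvalues of $P_n^{-1}\re A_n$ lie in $[c_1,c_2]$, and those of
$P_n^{-1}\im A_n$ lie in $[-c_2,c_2]$.
\item[\rm(ii)] For every $p>2$,
\[
\sum_{j=1}^n|\lambda_j(P_n^{-1}A_n)-1|^p\le C_p .
\]
The same bound holds for $P_n^{-1}\re A_n$ and, with $0$ in place of $1$, for
$P_n^{-1}\im A_n$. In particular, $\{P_n^{-1}A_n\}$ and $\{P_n^{-1}\re A_n\}$
are properly clustered at $1$, and $\{P_n^{-1}\im A_n\}$ at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:product} and \ref{lem:convection} give
\[
|\x^H(A_n-P_n)\x|\lesssim\|v\|\,\|\nabla v\|,\qquad
\re(\x^HA_n\x)\gtrsim\|\nabla v\|^2=\x^HP_n\x .
\]
By the Poincar\'e inequality, the first estimate implies
$|\x^HA_n\x|\lesssim\x^HP_n\x$. This proves (i), because $\x^H(\re A_n)\x$ and
$\x^H(\im A_n)\x$ are the real and imaginary parts of $\x^HA_n\x$. For the same
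reason, the first estimate allows us to apply Lemma~\ref{lem:sum} to
$B=A_n-P_n$, to $B=\re A_n-P_n$ and to $B=\im A_n$. This proves (ii).
\end{proof}

\begin{remark}[coarse meshes with quadrature]\label{rem:coarse}
In each of the two uniform families of \cite{RST}, only finitely many meshes
violate \eqref{eq:fine}. If $P_n$ is positive definite on them, as it always is
for nonnegative weights, then including them changes only the constants in the
upper bounds and in (ii). If $\re A_n$ is positive definite on them too, as
assumed in \cite[Theorem 3.5]{RST}, the same is true of $c_1$. The whole of
Theorem~\ref{thm:main} then holds for every $n$.

Some such proviso is necessary. Fix any mesh of either family, and take $a=1$
and the barycentric rule. Choose a triangle $K$ with exactly one internal
vertex $z_i$. Let $\bb=t\,(\partial_2\psi,-\partial_1\psi)$, where $\psi$ is a
smooth function supported in the interior of $K$ and chosen so that
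$\bb=t\,\nabla\varphi_i$ at the barycenter. Then $\dv\bb=0$ and
\[
A_n=P_n-tc\,\mathbf e_i\mathbf e_i^T,\qquad c=\tfrac13\|\nabla\varphi_i\|_K^2 .
\]
So $P_n^{-1}A_n$ has the eigenvalue $1-tc\,(P_n^{-1})_{ii}$, which is negative
for large $t$.
\end{remark}

For completeness we add the estimate on eigenvectors of
\cite[Theorem 3.8]{RST}. It is independent of the preceding results. The
normality argument is the one given there, and we only replace the Toeplitz
estimate of the spectral condition number $K_2$ by the usual FE one.

\begin{proposition}
Let $a>0$ and $\bb$ be constant, and let $Q_K$ be exact on affine functions.
Assume \eqref{eq:angle} and $h_K\ge\sigma h$ for all $K$, with $\sigma>0$
fixed. Then $P_n^{-1}A_n$ is diagonalized by a matrix $V_n$ with
$K_2(V_n)\asymp h^{-1}$, where the constants may also depend on $\sigma$.
\end{proposition}

\begin{proof}
Here $P_n=a\Theta_n(1)=\Theta_n(a)$, and $\Psi_n$ is skew-symmetric by Green's
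formula. Thus $P_n^{-1/2}A_nP_n^{-1/2}$ is normal and is diagonalized by a
unitary matrix $U$. For $V_n=P_n^{-1/2}U$ we have
$K_2(V_n)^2=K_2(\Theta_n(1))$.

By \eqref{eq:mesh} and \eqref{eq:local}, $\|\nabla u\|^2\lesssim|\x|^2$ and
$\|u\|^2\asymp h^2|\x|^2$. The diagonal entries of $\Theta_n(1)$ are
$\gtrsim1$, so its largest eigenvalue is $\asymp1$. Its smallest eigenvalue is
$\gtrsim h^2$ by the Poincar\'e inequality. It is also $\lesssim h^2$: the
interpolant $u$ of $\operatorname{dist}(\cdot,\partial\Omega)$ has
$\|\nabla u\|\lesssim1\lesssim\|u\|$ for small $h$, and for $h$ bounded from
below there is nothing to prove.
\end{proof}

\section{Complexity issues and numerical evidence}\label{sec:krylov}

Applying $P_n^{-1}$ costs two diagonal scalings and one Poisson solve, so we
only discuss the number of iterations. For the diffusion problem,
Theorem~\ref{thm:diffusion} bounds the spectral condition number of
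$P_n^{-1/2}\Theta_n(a)P_n^{-1/2}$. The preconditioned conjugate gradient method
therefore reduces the energy norm of the error by a given factor in a
mesh-independent number of steps.

With convection, put $M=P_n^{-1/2}A_nP_n^{-1/2}$. Theorem~\ref{thm:main}(i)
gives $\re M\ge c_1I$ and $\|M\|_2\le2c_2$. For $\tau=c_1/(4c_2^2)$ it follows,
as in \cite{EES}, that
\[
\|I-\tau M\|_2^2\le1-2\tau c_1+4\tau^2c_2^2=1-\frac{c_1^2}{4c_2^2}.
\]
Hence $k$ steps of GMRES applied to $M$ reduce the residual norm by at least
the factor $\bigl(1-c_1^2/(4c_2^2)\bigr)^{k/2}$. No information on eigenvectors
is needed for this symmetrically preconditioned form.

We report no new experiments. Those in \cite{RST} show essentially constant
iteration counts with $P_n$ in two situations that the theory there does not
cover: unstructured meshes, and the coefficients $e^{x+|y-y_0|^{3/2}}$ and
$e^{x+|y-y_0|}$. Both coefficients are Lipschitz. Theorem~\ref{thm:main}
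therefore applies to them, and to any family of unstructured meshes that
satisfies \eqref{eq:angle} and \eqref{eq:fine}.

\section{Perspectives}\label{sec:perspectives}

The mesh geometry and the regularity of $a$ meet in a single step, the
cancellation of $h_K$ against $h_K^{-1}$ in Lemma~\ref{lem:product}. We have
not treated degenerating triangles or coefficients that fail to be Lipschitz,
for which that step is unavailable. The constants depend on the size of $\bb$,
so nothing is claimed uniformly in the convection-dominated limit. Finally,
\cite{RST} also proposes replacing $\Theta_n(1)$ on a nearly equilateral mesh
by a projected Toeplitz matrix. The identity $\x^HP_n\x=\|\nabla v\|^2$ is then
lost, and the analysis of that variant requires a further argument.

\end{document}
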